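\documentclass[a4paper,12pt]{article}

\usepackage{amsthm}
\usepackage{amsmath}
\usepackage{amssymb}

\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{ex}[thm]{Example}

\def\R{\mathbb{R}}
\def\N{\mathbb{N}}
\def\Q{\mathbb{Q}}
\def\eps{\varepsilon}
\def\wt{\widetilde}
\def\cB{\mathcal{B}}
\def\cC{\mathcal{C}}
\def\cU{\mathcal{U}}
\def\cV{\mathcal{V}}

\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Sz}{Sz}

\begin{document}

\title{Generic norms and everywhere well-posed metric projections onto convex sets in separable Banach spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the separable real Banach spaces $E$ in which, for each closed convex set, a generic equivalent norm makes the nearest point problem well-posed at every point. They are the reflexive spaces, and the spaces with $\dim E^{**}/E=1$ whose dual has Szlenk index at most $\omega$. Every other separable space contains a bounded closed convex set which is not proximinal for a generic norm.

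In particular, the James space $J$ has the property and $J\times J$ does not.
\end{abstract}

\section{Introduction}\label{sec:intro}

The article \cite{TZ} of Topalova and Zlateva treats best approximation as a parametric optimization problem, in which the approximated point is the parameter and the norm is the perturbation. For a bounded closed convex set in a separable Banach space, their method shows that a generic norm makes the problem well-posed on a dense $G_\delta$ set of points. The purpose of the present work is to find the spaces in which no exceptional points are left.

Reflexive spaces are among them, and James' theorem suggests that there are no others. This turns out to be false. We need some definitions in order to state the answer.

Throughout, $(E,\|\cdot\|)$ is a separable real Banach space with unit ball $B_E$. The set ${\cal N}_0$ of its equivalent norms carries the metric
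$$
\rho(\nu_1,\nu_2):=\sup_{x\in B_E}|\nu_1(x)-\nu_2(x)|,
$$
and it is a Baire space. A statement holds \emph{for a generic norm} if it holds on a dense $G_\delta$ subset of ${\cal N}_0$. Given a nonempty closed convex set $M\subset E$, a norm $\nu\in{\cal N}_0$ and $p\in E$, we consider the problem
\begin{equation}\label{mp}
\min_{x\in M}\nu(p-x).
\end{equation}
It is \emph{well-posed} if all its minimizing sequences converge. The set $M$ is \emph{proximinal} for $\nu$ if \eqref{mp} has a solution for every $p\in E$.

Let $K\subset E^{**}$ be weak$^*$ compact and let $\theta>0$. Put $K^0:=K$, and obtain $K^{k+1}$ from $K^k$ by removing all its relatively weak$^*$ open subsets of norm diameter at most $\theta$. These are the \emph{$\theta$-derived sets} of $K$. The Szlenk index of $E^*$ is at most $\omega$, in symbols $\Sz(E^*)\le\omega$, if for each $\theta>0$ one of the $\theta$-derived sets $K^k$, $k\in\N$, of $K=B_{E^{**}}$ is empty. The same then holds for every weak$^*$ compact $K$. For separable $E^*$ this condition means that $E^*$ has an equivalent asymptotically uniformly smooth norm, see \cite{KOS,Lancien}.

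Our main result is the following.

\begin{thm}\label{thm:main}
For a separable real Banach space $E$ the following are equivalent.
\begin{itemize}
\item[\emph{(i)}] For each nonempty closed convex set $M\subset E$ there is a dense $G_\delta$ set $G\subset{\cal N}_0$ such that \eqref{mp} is well-posed for all $\nu\in G$ and all $p\in E$.
\item[\emph{(ii)}] For each nonempty bounded closed convex set $M\subset E$, the norms for which $M$ is proximinal form a non-meagre subset of ${\cal N}_0$.
\item[\emph{(iii)}] Either $E$ is reflexive, or $\dim E^{**}/E=1$ and $\Sz(E^*)\le\omega$.
\end{itemize}
\end{thm}

So there is a dichotomy. Either the exceptional points disappear for every closed convex set, or there is one bounded closed convex set such that, for a generic norm, some point has no nearest point in it at all.

The second case in (iii) contains the James space $J$, see \cite{James50}.

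\begin{cor}\label{cor:J}
Let $(M_n)_{n\in\N}$ be nonempty closed convex subsets of $J$. For a generic norm on $J$, the metric projections onto all the sets $M_n$ are everywhere defined, single valued and continuous.
\end{cor}

The sets have to be chosen before the norm. Indeed, by James' theorem \cite{James64}, each norm on a nonreflexive space has a closed hyperplane which is not proximinal.

\begin{ex}\label{ex:prod}
Let $Z:=(\sum_{n\ge2}\ell_n)_{\ell_2}$. Both $J$ and the reflexive space $Z$ satisfy \emph{(i)}. The space $J\times J$ fails \emph{(ii)}, since it has codimension two in its bidual. The space $J\times Z$ has codimension one in its bidual, and it also fails \emph{(ii)}. Indeed, the unit ball of $\ell_n$ contains half of any sum of at most $2^n$ distinct unit vectors, so for $\theta<1/2$ its $\theta$-derived set of order $2^n$ contains $0$. The spaces $c_0$, $\ell_1$, $L_1[0,1]$ and $C[0,1]$ fail \emph{(ii)} as well.
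\end{ex}

Let us compare this with earlier work. The theory started by Ste\v{c}kin \cite{Stechkin} keeps the norm fixed and looks for a residual set of good points, see the survey \cite{Cobzas}. Georgiev \cite[Theorem~4.11]{Georgiev} used a small change of the norm to obtain such a set. In \cite[Theorem~1.6]{TZ}, for separable $E$ and bounded closed convex $M$, the residual set contains a countable dense set given in advance, and the proof provides a dense $G_\delta$ set of norms. Theorem~\ref{thm:main} tells exactly in which spaces the residual set of points in this generic statement can always be replaced by $E$.

The reflexive case of (iii)$\Rightarrow$(i) is known: it follows from the residuality of the locally uniformly rotund norms, due to Fabian, Zaj\'{\i}\v{c}ek and Zizler \cite{FZZ}. In the negative direction, Kaufman \cite{Kaufman} renorms a separable space so as to prescribe the set of points which have a nearest point in a given nonreflexive subspace. Rmoutil \cite[Section~5]{Rmoutil} renorms a nonreflexive space so that a given subspace of finite codimension at least two is not proximinal, although its annihilator consists of norm attaining functionals. These constructions give particular norms, whereas we need one set which fails to be proximinal for a residual set of norms.

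The role of the number $\dim E^{**}/E$ can be seen as follows. If $p$ is at distance one from $M$ and has no nearest point, then $p=x+z$, where $x,z\in E^{**}\setminus E$ maximize the same functional over the weak$^*$ closures of $M$ and of the unit ball. In codimension one, $x$ and $z$ lie on opposite sides of the hyperplane $E$. We show that, when $\Sz(E^*)\le\omega$, a generic ball never allows this. In codimension two the direction of $z$ modulo $E$ can be turned slightly after each perturbation of the norm, and this is enough to preserve such a pair in the limit.

The paper is arranged as follows. Section~\ref{sec:perturb} gives a general criterion for a set to be non-proximinal for a generic norm. Section~\ref{sec:small} contains the positive result. In Sections~\ref{sec:large} and~\ref{sec:two} we apply the criterion to the two ways in which (iii) can fail. The proof of Theorem~\ref{thm:main} is completed in Section~\ref{sec:mpr}.

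\section{Perturbation of the unit ball}\label{sec:perturb}

By a \emph{ball} we mean the closed unit ball of an equivalent norm. The set $\cB$ of all balls, with the Hausdorff metric $d_H$, is naturally homeomorphic to ${\cal N}_0$, and we identify the two. For a bounded set $A\subset E$ we denote by $\wt A$ its weak$^*$ closure in $E^{**}$, and we put $h_A(f):=\sup f(A)$ for $f\in E^*$. We write $f(z)$ also when $z\in E^{**}$. If $A$ is convex, then $\wt A\cap E$ is its norm closure. The symbol $\dist$ refers to $\|\cdot\|$.

We will use the following known facts.
\begin{itemize}
\item[(F1)] Let $X$ be a Banach space, let $z\in X^{**}$ be in the weak$^*$ closure of a bounded set $A\subset X$, let $F\subset X^*$ be finite and let $\delta>0$. Then some point of $A+\delta B_X$ agrees with $z$ on $F$. (Approximate $z$ on $F$ and correct by a small vector.) With Goldstine's theorem this is Helly's lemma. We apply it to $X=E$ and $X=E^*$.
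\item[(F2)] A generic norm on a separable space is locally uniformly rotund (LUR), see \cite{FZZ} and \cite[Chapter~II]{DGZ}.
\item[(F3)] Let $B$ be an LUR ball and let $f\ne0$ attain $h_B(f)$ at $z\in B$. If $z_k\in E^{**}$, $\dist(z_k,\wt B)\to0$ and $f(z_k)\to h_B(f)$, then $\|z_k-z\|\to0$. Indeed, the open slices of $B$ given by $f$ shrink to $z$, and they are weak$^*$ dense in the corresponding slices of $\wt B$.
\item[(F4)] In the Banach--Mazur game two players choose in turn the terms of a decreasing sequence of nonempty open sets. If the second player can force the intersection to be contained in a given set, then this set is residual \cite[Theorem~8.33]{Kechris}.
\item[(F5)] Let $S$ be a continuous convex function on $E$, let $\sigma>0$, and let $\varphi\in E^*$ satisfy $S\ge S(0)+\varphi-\sigma^2$. Then there are $w\in E$ and $\varphi'\in\partial S(w)$ with $\|w\|\le\sigma$ and $\|\varphi'-\varphi\|\le\sigma$, see \cite{BR}.
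\end{itemize}
We also use the minimax theorem \cite{Sion} for a convex family of weak$^*$ continuous affine functions on a weak$^*$ compact convex set.

The first lemma turns an almost flat piece of a ball into a face which is still visible after a further small perturbation. Adding points to a shrunken ball is a standard renorming device.

\begin{lem}\label{lem:face}
Let $\cU\subset\cB$ be open and let $B\in\cU$. There are positive numbers $\delta=\delta(B,\cU)$ and $\Lambda=\Lambda(B,\cU)$ such that $\delta B_E\subset B$ and the following holds.

Let $f\in E^*$ with $\|f\|\ge1/2$, let $\tau\in(0,1]$, and let $K\subset B+\delta B_E$ be a nonempty convex set on which $f$ equals a constant $c\ge h_B(f)-\delta$. Then there is a nonempty open set $\cV\subset\cU$ such that, for each $B'\in\cV$ and each $1$-Lipschitz function $\psi:E^{**}\to\R$, every maximizer $z'$ of $f+\tau\psi$ on $\wt{B'}$ satisfies
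$$
\dist(z',\wt K)\le\Lambda\tau\quad\text{and}\quad\psi(z')\ge\sup\psi(\wt K)-\tau.
$$
\end{lem}

\begin{proof}
Let $aB_E\subset B\subset RB_E$ with $a>0$. Take $\kappa\in(0,1)$ such that all balls between $(1-\kappa)B$ and $(1+\kappa)B$ belong to $\cU$, and put $\delta:=\kappa a/4$. Then
$$
B_1:=\overline{\conv}\big((1-\kappa)B\cup K\cup(-K)\big)\in\cU.
$$
Since $h_B(f)\ge a/2$, we have $f\le c-\delta$ on $(1-\kappa)B$ and on $-K$. Therefore
\begin{equation}\label{eq:sharp}
\dist(z,\wt K)\le\frac{4R}{\delta}\,(c-f(z))
\end{equation}
on the three sets which generate $B_1$. By convexity and weak$^*$ lower semicontinuity, \eqref{eq:sharp} holds on $\wt{B_1}$.

Choose $\sigma\in(0,\tau/2)$ with $2\sigma(\|f\|+\tau)\le\tau^2/2$, and let $\cV$ consist of the balls $B'\in\cU$ with $d_H(B',B_1)<\sigma$. Given $z'$ as in the statement, take $z_1\in\wt{B_1}$ with $\|z_1-z'\|\le\sigma$. Then $z_1$ maximizes $f+\tau\psi$ on $\wt{B_1}$ up to $\tau^2/2$, so
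$$
f(z_1)+\tau\psi(z_1)\ge c+\tau\sup\psi(\wt K)-\tau^2/2.
$$
As $f(z_1)\le c$, we get $\psi(z_1)\ge\sup\psi(\wt K)-\tau/2$, which gives the second assertion. We also get $c-f(z_1)\le(4R+1)\tau$. By \eqref{eq:sharp}, the first assertion holds with $\Lambda:=1+4R(4R+1)/\delta$.
\end{proof}

\begin{dfn}\label{dfn:contact}
Let $M\subset E$ be nonempty, bounded, closed and convex. A triple $(f,z,p)\in E^*\times E^{**}\times E$ is a \emph{contact} for $M$ if
$$
\|f\|\ge1/2,\qquad p-z\in\wt M,\qquad f(p-z)=h_M(f).
$$
It \emph{fits} a pair $(B,\delta)$, where $B\in\cB$ and $\delta>0$, if $z\in\wt B$ and $f(z)>h_B(f)-\delta$.
\end{dfn}

Let $\cB_0$ be the open set of the balls $B$ with $\sup_{x\in B}\|x\|<1/4$.

\begin{prop}\label{pro:game}
Let $\cC$ be a family of contacts for $M$, and let $\mu:E^{**}\to\R$ satisfy $0<\mu(z)\le\dist(z,E)$ for all $(f,z,p)\in\cC$. Assume the following.
\begin{itemize}
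\item[\emph{(A)}] For all $B\in\cB_0$ and $\delta>0$, some member of $\cC$ fits $(B,\delta)$.
\item[\emph{(B)}] Let $\cU\subset\cB_0$ be open, let $B\in\cU$, let $(f,z,p)\in\cC$ fit $(B,\delta(B,\cU))$, and let $\alpha>0$. Then there is a nonempty open set $\cV\subset\cU$ such that, for all $B'\in\cV$ and $\delta'>0$, some $(f',z',p')\in\cC$ fits $(B',\delta')$ and satisfies
$$
\|f'-f\|\le\alpha,\qquad\|p'-p\|\le\alpha,\qquad\mu(z')\ge\mu(z)-\alpha.
$$
\end{itemize}
Then for a generic norm $M$ is not proximinal.
\end{prop}

\begin{proof}
Proximinality is unchanged by dilations of the ball, and countably many dilates of $\cB_0$ cover $\cB$. So it suffices to play the Banach--Mazur game in $\cB_0$.

After the first move $\cU_1$ we choose $B_1\in\cU_1$ and $(f_1,z_1,p_1)\in\cC$ fitting $(B_1,\delta(B_1,\cU_1))$. At step $k$ we apply (B) with $\alpha=2^{-k-1}\mu(z_1)$, and answer with a nonempty open subset of $\cV$ of diameter at most $1/k$. After the next move $\cU_{k+1}$ we choose $B_{k+1}\in\cU_{k+1}$. We take the contact $(f_{k+1},z_{k+1},p_{k+1})$ which (B) provides for this ball and for $\delta'=\min\{\delta(B_{k+1},\cU_{k+1}),1/k\}$.

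Then $f_k\to f\ne0$ and $p_k\to p$ in norm, and $\dist(z_k,E)\ge\mu(z_1)/2$. Let $B$ belong to all the sets $\cU_k$, so that $B_k\to B$. We have $\dist(z_k,\wt B)\to0$ and $f(z_k)\to h_B(f)$, hence
$$
f(p)=h_M(f)+h_B(f).
$$
Since $p_k\in(\wt M+\wt{B_k})\cap E=\overline{M+B_k}$, we also have $p\in\overline{M+B}$.

Suppose that $B$ is LUR and that $x\in M$ is nearest to $p$ in the corresponding norm. Then $p-x\in B$ and $f(p-x)\ge h_B(f)$. By (F3), $z_k\to p-x\in E$, a contradiction. Thus either $B$ is not LUR, or $M$ is not proximinal for $B$. We conclude by (F4) and (F2).
\end{proof}

\section{Codimension one and small Szlenk index}\label{sec:small}

In this section $\dim E^{**}/E=1$ and $\Sz(E^*)\le\omega$. We fix one of the two functionals $s\in E^{***}$ of norm one with kernel $E$. The next result implies that, for a generic ball, no nonzero functional attains its maxima over $\wt M$ and $\wt B$ on opposite sides of $E$.

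\begin{prop}\label{pro:sign}
Let $M\subset E$ be nonempty, bounded, closed and convex, and let $\eps\in(0,1)$. Let $K_1\subset\wt M$ be weak$^*$ compact with $s\le-\eps$ on $K_1$, and let $z_0\in E^{**}$ satisfy $s(z_0)\ge10\eps$. Let $\cal A$ be the set of the balls $B$ for which there are $f\in E^*$, $x\in K_1$ and $z\in\wt B$ with
\begin{equation}\label{eq:bad}
\|f\|=1,\quad f(x)=h_M(f),\quad f(z)=h_B(f),\quad\|z-z_0\|\le\eps.
\end{equation}
Then $\cal A$ is nowhere dense in $\cB$.
\end{prop}

We first fix some notation. As $E^*$ is separable, there is a norm $q\le\|\cdot\|$ on $E^{**}$ which induces the weak$^*$ topology on bounded sets. We write $\dist_q$ for the corresponding distance, with $\dist_q(x,\varnothing)=\infty$. For $n\ge0$ and $f\in E^*$ put
$$
W_n:=\{w\in B_E:\ q(w)\le2^{-n}\},\qquad\omega_n(f):=h_{W_n}(f).
$$
Since $W_n/2\subset W_{n+1}\subset W_n$, and bounded $q$-null sequences are weakly null,
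\begin{equation}\label{eq:omega}
\omega_0(f)=\|f\|,\qquad\omega_n(f)/2\le\omega_{n+1}(f)\le\omega_n(f),\qquad\omega_n(f)\to0.
\end{equation}
By Goldstine's theorem,
\begin{equation}\label{eq:gauge}
|f(w)|\le\max\{\|w\|,2^nq(w)\}\,\omega_n(f),\quad\forall w\in E^{**}.
\end{equation}

\begin{proof}[\textbf{\emph{Proof of Proposition~\ref{pro:sign}}}]
Fix a ball $B_0$ and $\eta\in(0,\eps)$. We will find a ball $B_1$ with $d_H(B_0,B_1)\le\eta$ which has a neighbourhood disjoint from $\cal A$.

Put $K_2:=\wt{B_0}$, take $R\ge1$ with $K_1\cup K_2\subset RB_{E^{**}}$, and let
$$
\theta:=\frac{\eta\eps}{12R}.
$$
Denote by $K_i^k$ the $\theta$-derived sets of $K_i$, and fix $L\in\N$ with $K_1^L=K_2^L=\varnothing$.

\emph{Construction of $B_1$.} Starting with $\delta_1:=1/2$, we define by induction numbers $\delta_n$, finite sets $D_{i,n}\subset K_i$ and $A_n\subset B_0$, and functionals $g_n\in E^*$.

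Let $\delta_n$ be given. For $i=1,2$ and $k<L$, the set
\begin{equation}\label{eq:layer}
\{x\in K_i^k:\ \dist_q(x,K_i^{k+1})\ge\delta_n/2\}
\end{equation}
is weak$^*$ compact and disjoint from $K_i^{k+1}$. So it is the union of finitely many nonempty sets of norm diameter at most $\theta$ and $q$-diameter at most $\theta2^{-n}$. Pick a point in each of them, for all $k<L$, and let $D_{i,n}$ consist of these points.

For each pair $y_1\in D_{1,n}$, $y_2\in D_{2,n}$ with $s(y_2)\ge0$, put
$$
t:=-s(y_2)/s(y_1)\in[0,R/\eps].
$$
The point $ty_1+y_2$ belongs to $E$, hence to $\overline{tM+B_0}$. Choose $a'\in B_0$ with
\begin{equation}\label{eq:aprime}
\dist(ty_1+y_2-a',\,tM)<\theta2^{-n}.
\end{equation}
Let $A_n$ consist of $0$ and all the points $\pm a'$ so obtained. By (F1) there is $g_n\in E^*$ with $\|g_n\|\le2$ which agrees with $s$ on $\{z_0\}\cup D_{2,n}\cup A_1\cup\dots\cup A_n$. Finally, choose $\delta_{n+1}\in(0,\delta_n/2]$ such that $|g_n(w)|\le\eps$ whenever $w\in2RB_{E^{**}}$ and $q(w)\le\delta_{n+1}$.

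We define
$$
B_1:=\overline{\conv}\Big(B_0\cup\bigcup_{n\ge1}(A_n+\eta W_n)\Big),
$$
so that $B_0\subset B_1\subset B_0+\eta B_E$.

\emph{Approximation by the sets $D_{i,n}$.} For $x\in K_i$ let $k_{i,n}(x)$ be the largest $k$ with $\dist_q(x,K_i^k)\le\delta_n$. It is nonincreasing in $n$ and takes at most $L$ values. Suppose that $n<n'$ and $k_{i,n}(x)=k_{i,n'}(x)=k$. There is $x'\in K_i^k$ with $q(x-x')\le\delta_{n'}\le\delta_n/2$, and this $x'$ belongs to the set \eqref{eq:layer}. Hence some $y\in D_{i,n}$ satisfies $\|x'-y\|\le\theta$ and $q(x'-y)\le\theta2^{-n}$. By \eqref{eq:gauge} and the choice of $\delta_{n+1}$,
\begin{equation}\label{eq:stable}
|g_n(x-y)|\le2\eps,\qquad|f(x-y)|\le\theta\omega_n(f)+2R\omega_{n'}(f),\quad\forall f\in E^*.
\end{equation}

\emph{A neighbourhood of $B_1$ misses $\cal A$.} Fix an integer $N\ge2LR/\eps$ and put
$$
\beta:=\frac{\theta}{4R},\qquad\kappa:=\frac{\eta\beta^N}{16R}.
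$$
Assume that $d_H(B,B_1)<\kappa\eps/3$ and that $f,x,z$ satisfy \eqref{eq:bad}. Write $\omega_n$ for $\omega_n(f)$. For $j\ge1$ let $n_j$ be the least $n$ with $\omega_n\le\beta^j$. By \eqref{eq:omega}, the sequence $(n_j)$ is strictly increasing and
\begin{equation}\label{eq:scales}
\omega_{n_j}>\beta^j/2,\qquad2R\omega_{n_{j+1}}\le\theta\omega_{n_j}.
\end{equation}
Let $g:=(g_{n_1}+\dots+g_{n_N})/N$. Then $g(z)\ge s(z_0)-2\eps\ge8\eps$, so $h_B(f+\kappa g)\ge h_B(f)+8\kappa\eps$. As $\|f+\kappa g\|\le2$, it follows that
$$
h_{B_1}(f+\kappa g)>h_{B_1}(f)+7\kappa\eps.
$$
So $f(b)+\kappa g(b)>h_{B_1}(f)+7\kappa\eps$ for one of the points $b$ which generate $B_1$. We write $b=a+\eta w$, where either $a\in A_l$ and $w\in W_l$, or $a\in B_0$, $w=0$ and $l=\infty$. Since $f(b)\le h_{B_1}(f)$ and $g(b)\le4R$, we obtain
\begin{equation}\label{eq:b}
g(a)\ge5\eps,\qquad f(b)\ge h_{B_1}(f)-4R\kappa.
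\end{equation}

Each $g_{n_j}(a)$ is at most $2R$. Hence $g_{n_j}(a)\ge2\eps$ for at least $3\eps N/(2R)\ge3L$ indices $j\le N$. For these indices $n_j<l$, because $g_n$ vanishes on $A_l$ when $n\ge l$. So all of them but at most one satisfy $n_{j+1}\le l$. At most $2(L-1)$ indices $j$ have $k_{1,n_j}(x)\ne k_{1,n_{j+1}}(x)$ or $k_{2,n_j}(a)\ne k_{2,n_{j+1}}(a)$. Therefore there is $j\le N$ such that, with $n:=n_j$ and $n':=n_{j+1}$,
$$
g_n(a)\ge2\eps,\quad n'\le l,\quad k_{1,n}(x)=k_{1,n'}(x),\quad k_{2,n}(a)=k_{2,n'}(a).
$$
By \eqref{eq:stable} and \eqref{eq:scales} there are $y_1\in D_{1,n}$ and $y_2\in D_{2,n}$ with
$$
f(y_1)\ge h_M(f)-2\theta\omega_n,\quad f(y_2)\ge f(a)-2\theta\omega_n,\quad s(y_2)=g_n(y_2)\ge0.
$$
Also, $f(a)\ge f(b)-\omega_{n'}\ge f(b)-\theta\omega_n$. Let $t$ and $a'\in A_n$ correspond to the pair $y_1,y_2$. From \eqref{eq:aprime}, \eqref{eq:b} and $2^{-n}\le\omega_n$ we get
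\begin{align*}
f(a')&\ge f(y_2)-t\big(h_M(f)-f(y_1)\big)-\theta\omega_n\\
&\ge f(b)-(4+2R/\eps)\theta\omega_n\ \ge\ h_{B_1}(f)-4R\kappa-\eta\omega_n/2.
\end{align*}
But $a'+\eta W_n\subset B_1$, so $f(a')\le h_{B_1}(f)-\eta\omega_n$. Thus $\eta\omega_n/2\le4R\kappa=\eta\beta^N/4$, which contradicts \eqref{eq:scales}.
\end{proof}

\section{Codimension one and large Szlenk index}\label{sec:large}

Here we show that the assumption on the Szlenk index is necessary.

\begin{prop}\label{pro:large}
Let $E$ be separable with $\dim E^{**}/E=1$ and $\Sz(E^*)>\omega$. Then there is a nonempty bounded closed convex set $M\subset E$ which, for a generic norm, is not proximinal.
\end{prop}

Write $E^{**}=E\oplus\R e$ with $\|e\|=1$. Fix $u\in E^*$ and $d\in E$ with $\|u\|=1$, $u(e)=0$ and $u(d)=1$.

Let $T_L$ be the set of the sequences $t=(L,n_1,\dots,n_k)$ of positive integers with $1\le k\le L$, and let $T:=\bigcup_LT_L$. For $v,t\in T$ we write $v\preceq t$ if $v$ is an initial segment of $t$. If $k<L$, the successors of $t$ are denoted by $(t,i)$, $i\in\N$. Fix an order preserving injection $\iota:T\to\N$ with $\iota\ge L$ on $T_L$.

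\begin{lem}\label{lem:tree}
Under the assumptions of Proposition~\ref{pro:large}, there are $(\varphi_t)_{t\in T}$ in $B_{E^*}$ and a bounded family $(y_t)_{t\in T}$ in $E$ such that $\varphi_t(e)=\varphi_t(d)=0$, the family $(\varphi_t(x))_{t\in T}$ belongs to $c_0(T)$ for every $x\in E^{**}$, and
\begin{equation}\label{eq:biorth}
|\varphi_v(y_t)-\mathbf 1_{\{v\preceq t\}}|\le2^{-\iota(v)},\quad\forall v,t\in T.
\end{equation}
\end{lem}

\begin{proof}
Take $\theta>0$ such that all the $\theta$-derived sets $K^k$ of $B_{E^{**}}$ are nonempty, and pick $x_{(L)}\in K^L$ for each $L$. Fix a dense sequence in $E$. We choose $\varphi_t$ and $x_t\in K^{L-k}$, where $t=(L,n_1,\dots,n_k)$, by induction on $\iota(t)$. Let $t^-$ be $t$ without its last entry, and write $h_t:=x_t-x_{t^-}$.

Let $F_t$ be the span of $e$, $d$, the first $\iota(t)$ terms of the dense sequence, and the vectors $h_v$ already chosen. Since $x_{t^-}\in K^{L-k+1}$, there is a weak$^*$ null net in $K^{L-k}-x_{t^-}$ whose terms have norm at least $\theta/2$. The lower limit of their distances to $F_t$ is at least $\theta/4$, because $F_t$ is finite dimensional and the norm is weak$^*$ lower semicontinuous. So we can choose $x_t$ with
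$$
\dist(h_t,F_t)>\theta/5,\qquad|\varphi_v(h_t)|\le2^{-\iota(t)}\theta/6\quad\text{whenever }\iota(v)<\iota(t).
$$
The Hahn--Banach theorem and (F1) give $\varphi_t\in B_{E^*}$ which vanishes on $F_t$ and has $\varphi_t(h_t)=\theta/6$. The vectors
$$
\frac6\theta\sum_{v\preceq t}h_v=\frac6\theta\,(x_t-x_{(L)})
$$
are bounded and satisfy \eqref{eq:biorth}. So do their components $y_t$ in $E$, since $\varphi_v(e)=0$. The remaining assertions follow from the definition of $F_t$.
\end{proof}

The map $x\mapsto(\varphi_t(x))_t$ from $E^{**}$ to $c_0(T)$ is weak$^*$ to weak continuous on bounded sets. So, by Mazur's theorem, if $A\subset E$ is bounded and convex, $z\in\wt A$ and $\gamma>0$, then
\begin{equation}\label{eq:mazur}
z\text{ is in the weak$^*$ closure of }\{x\in A:\ \sup\nolimits_t|\varphi_t(x-z)|\le\gamma\}.
\end{equation}

\begin{proof}[\textbf{\emph{Proof of Proposition~\ref{pro:large}}}]
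Let
$$
M:=\{x\in B_E:\ \varphi_t(x)\le u(x),\ \forall t\in T\}.
$$
Note that $0\in M$ and $u\ge0$ on $M$. If $x\in B_E/2$, $|u(x)|\le\gamma$ and $\sup_t|\varphi_t(x)|\le\gamma$, where $\gamma$ is small, then $x+2\gamma d\in M$. Hence \eqref{eq:mazur} gives $\lambda e\in\wt M$ for $|\lambda|\le1/2$.

Let $\cC$ consist of the triples $(f,z,p)$ with
$$
f=-u+\sum_t\lambda_t\varphi_t,\qquad z=p+\lambda e,\qquad p\in E,
$$
where the sum is finite, $\lambda_t\ge0$, $\sum_t\lambda_t<1/2$ and $0<\lambda<1/2$. They are contacts, since $h_M(f)=0=f(e)$. We apply Proposition~\ref{pro:game} with $\mu:=\dist(\cdot,E)$. For (A), take $f=-u$, an interior point $p$ of $B$ with $f(p)>h_B(f)-\delta$, and a small $\lambda$.

Let now $\cU$, $B$, $(f,z,p)$ and $\alpha$ be as in (B), and let $\delta,\Lambda$ be given by Lemma~\ref{lem:face}. Since $p$ and $\lambda$ depend continuously on $z$, it suffices to find $f'$ and $z'$ as close as we wish to $f$ and $z$ in norm. Replacing $y_t$ by $y_t+f(y_t)d$, we may assume that $f(y_t)=0$. Put $C:=\sup_t\|y_t\|$, and let $\gamma\in(0,1/10)$ satisfy $C\gamma\le\delta/2$.

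Choose $L_0$ such that $2^{-L_0}\le\gamma$ and $|\varphi_v(z)|\le\gamma^2$ for all $v\in T':=\bigcup_{L\ge L_0}T_L$. By \eqref{eq:mazur}, the separability of $E^*$, and a correction by small multiples of $d$, there are $z_t\in B+(\delta/2)B_E$ such that
$$
f(z_t)=f(z),\qquad\sup_v|\varphi_v(z_t-z)|\le\gamma^2,\qquad z_t\xrightarrow{w^*}z\ \text{ as }\iota(t)\to\infty.
$$
Let $K:=\conv\{z_t+\gamma y_t:\ t\in T\}$. By \eqref{eq:biorth},
\begin{equation}\label{eq:vertex}
|\varphi_v(z_t+\gamma y_t)-\gamma\mathbf 1_{\{v\preceq t\}}|\le3\gamma^2,\quad\forall v\in T',\ \forall t\in T.
\end{equation}
Take $\tau>0$ with $(\Lambda+1)\tau\le\gamma^2$ and $\tau+\sum_t\lambda_t<1/2$. Let $\cV$ be given by Lemma~\ref{lem:face} for $f$, $K$ and $\tau$.

Fix $B'\in\cV$ and $\delta'>0$. For $t\in T'$ put $\psi_t:=\min_{v\preceq t}\varphi_v$. Let $\Gamma(t)$ be the maximum of $f+\tau\psi_t$ on $\wt{B'}$, and let it be attained at $\zeta_t$. By Lemma~\ref{lem:face} and \eqref{eq:vertex} there is $k_t\in\wt K$ with
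\begin{equation}\label{eq:kt}
\|\zeta_t-k_t\|\le\gamma^2,\qquad\varphi_t(k_t)\ge\gamma-5\gamma^2.
\end{equation}
There is a non-terminal $t\in T'$ such that $\Gamma(t,i)>\Gamma(t)-\delta'/2$ for all $i$. Otherwise, for each $L\ge L_0$, the bounded function $\Gamma$ would drop by at least $(L-1)\delta'/2$ along a branch of $T_L$. Fix such a $t$, and let $(z',k)$ be a weak$^*$ cluster point of the sequence $(\zeta_{(t,i)},k_{(t,i)})_{i}$.

The minimax theorem gives $\varphi\in\conv\{\varphi_v:\ v\preceq t\}$ such that $f':=f+\tau\varphi$ has $h_{B'}(f')=\Gamma(t)$. Since $\varphi\ge\psi_t\ge\psi_{(t,i)}$, we get
$$
f'(z')\ge\Gamma(t)-\delta'/2>h_{B'}(f')-\delta'.
$$

It remains to estimate $\|z'-z\|$. For a nonempty finite set $F\subset T$, let $P_F$ be the convex hull of the points $z_v+\gamma y_v$ with $v\in F$, and let $Q_F$ be the weak$^*$ closed convex hull of the others. Then $\wt K=\conv(P_F\cup Q_F)$. The functionals $\varphi_{(t,i)}$ tend to zero uniformly on $P_F$, and they are at most $\gamma+3\gamma^2$ on $Q_F$. By \eqref{eq:kt}, for large $i$ the weight of $P_F$ in any representation of $k_{(t,i)}$ is at most $8\gamma$. Hence $k$ is within $8\gamma\diam K$ of each $Q_F$ and, by compactness, of $\bigcap_FQ_F$. This intersection lies in $z+C\gamma B_{E^{**}}$, because $z_v\to z$ weak$^*$. Thus
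$$
\|z'-z\|\le\gamma^2+16\gamma\diam B+C\gamma,\qquad\|f'-f\|\le\gamma^2,
$$
and (B) holds if $\gamma$ is small enough.
\end{proof}

\section{Codimension at least two}\label{sec:two}

In this case no further assumption on the space is needed.

\begin{prop}\label{pro:two}
Let $E$ be separable with $\dim E^{**}/E\ge2$. Then there is a nonempty bounded closed convex set $M\subset E$ which, for a generic norm, is not proximinal.
\end{prop}

Fix $u_1,u_2\in E^*$ of norm one and vectors $d_1,d_2\in E$ biorthogonal to them. We need a two-dimensional version of the triangular systems of James \cite{James64}. The plane carries the maximum norm $|\cdot|$.

\begin{lem}\label{lem:james}
Let $\dim E^{**}/E\ge2$. There are $a_j,b_j\in\frac12B_{E^*}$, a point $e\in E^{**}$ with $u_1(e)=u_2(e)=0$, and bounded sequences $(y_n^1)$, $(y_n^2)$ in $E$, such that the maps $H_j:=(a_j,b_j)$ satisfy
\begin{gather*}
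H_j(x)\to0\ \ \forall x\in E,\qquad H_j(d_1)=H_j(d_2)=0,\qquad H_j(e)=(1,0),\\
H_j(y_n^1)=(\mathbf 1_{\{j\le n\}},0),\qquad H_j(y_n^2)=(0,\mathbf 1_{\{j\le n\}}).
\end{gather*}
\end{lem}

\begin{proof}
Take linearly independent $a,b\in E^{***}$ of norm less than $1/2$ which vanish on $E$, and $e,e'\in E^{**}$ biorthogonal to them. Subtracting a combination of $d_1,d_2$, we arrange that $u_1(e)=u_2(e)=0$. Now apply (F1) inductively. Let $a_n,b_n\in\frac12B_{E^*}$ agree with $a,b$ on $e,e',d_1,d_2$, on the first $n$ terms of a dense sequence in $E$, and on $y_m^1,y_m^2$ for $m<n$. Then let $y_n^1,y_n^2\in E$ agree with $e,e'$ on $a_j,b_j$ for $j\le n$, and have norms at most $\|e\|+1$ and $\|e'\|+1$.
\end{proof}

We put $y_0^1=y_0^2=0$. The set $M$ will be assembled from countably many pieces, which are kept apart by placing them over different points of a parabola.

A \emph{node} is a finite, possibly empty, sequence of triples $(c,N,n)$ with $c\in\Q\cap[-1,1]$ and $N,n\in\N$. We write $v\preceq t$ if $v$ is a \emph{nonempty} initial segment of $t$. To each node $t$ we assign an interval $I_t$ with centre $\vartheta_t$ and radius $r_t>0$. We start with $\vartheta_\varnothing=0$ and $r_\varnothing=1/8$. For the countably many successors $t'$ of $t$ we require that the intervals $[\vartheta_{t'}-2r_{t'},\vartheta_{t'}+2r_{t'}]$ be pairwise disjoint subsets of $I_t\setminus\{\vartheta_t\}$, and that each neighbourhood of $\vartheta_t$ contain all but finitely many of them. In particular, $r_{t'}\le r_t/4$.

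For a nonempty node $v$ with last entry $(c,N,n)$, and for $x\in E^{**}$, put
\begin{gather*}
\tau_v:=r_v^2/4,\qquad\varphi_{v,j}:=b_j-ca_j,\qquad\Delta_v:=\conv\{\varphi_{v,j}:\ j\ge N\}\subset B_{E^*},\\
S_v(x):=\max\Big\{0,\ \sup_{j\ge N}\varphi_{v,j}(x)\Big\}.
\end{gather*}
For any node $t$ let $G_t:=\sum_{v\preceq t}\tau_vS_v$, and define
$$
M_t:=\{x\in2B_E:\ u_1(x)=\vartheta_t,\ u_2(x)\ge\vartheta_t^2+G_t(x)\},\qquad M:=\overline{\conv}\bigcup_tM_t.
$$

\begin{lem}\label{lem:M}
Let $t$ be a node.
\begin{itemize}
\item[\emph{(a)}] If $\varphi_v\in\Delta_v$ for all $v\preceq t$, then the functional
\begin{equation}\label{eq:f}
f=2\vartheta_tu_1-u_2+\sum_{v\preceq t}\tau_v\varphi_v
\end{equation}
satisfies $\|f\|\ge1/2$ and $h_M(f)\le\vartheta_t^2$.
\item[\emph{(b)}] A point $x\in B_{E^{**}}$ belongs to $\wt M$ whenever
\begin{equation}\label{eq:x}
u_1(x)=\vartheta_t,\qquad u_2(x)=\vartheta_t^2+G_t(x).
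\end{equation}
\end{itemize}
\end{lem}

\begin{proof}
(a) The norm estimate follows from $|\vartheta_t|\le1/8$ and $\sum_{v\preceq t}\tau_v\le1/4$. Let $x\in M_w$ for a node $w$. Then
$$
f(x)\le\vartheta_t^2-(\vartheta_t-\vartheta_w)^2+2\sum_{v\preceq t,\ v\not\preceq w}\tau_v.
$$
If the sum is empty, we are done. Otherwise let $v_0$ be the shortest node in it. Then $\vartheta_t\in I_{v_0}$, while $\vartheta_w$ is outside the interval with the same centre and twice the radius. So $|\vartheta_t-\vartheta_w|\ge r_{v_0}$. The sum is at most $r_{v_0}^2/2$, and again $f(x)\le\vartheta_t^2$.

(b) Let $\gamma>0$, and let $V$ be any convex weak$^*$ neighbourhood of $x$ on which $u_1$ and $u_2$ oscillate by at most $\gamma$. Consider two bounded convex subsets of $c_0(\R^2)$:
$$
\{(H_j(x'))_j:\ x'\in V\cap B_E\},\qquad\{(\lambda_jH_j(x))_j:\ \lambda_j\in[0,1],\ \lambda_j\to0\}.
$$
The sequence $(H_j(x))_j$ is in the coordinatewise closure of each of them. So $0$ is in the weak closure, hence in the norm closure, of their difference. This gives $x'\in V\cap B_E$ and $\lambda_j\in[0,1]$ with $\sup_j|H_j(x')-\lambda_jH_j(x)|\le\gamma$. Then $G_t(x')\le G_t(x)+2\gamma$, and for small $\gamma$
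$$
x'+(\vartheta_t-u_1(x'))d_1+3\gamma d_2\in M_t.
$$
Since $\gamma$ and $V$ are arbitrarily small, $x\in\wt M$.
\end{proof}

The next proof uses convex combinations of tails of a weak$^*$ null sequence, as do the classical proofs of James' theorem, cf.\ \cite{Simons}.

\begin{proof}[\textbf{\emph{Proof of Proposition~\ref{pro:two}}}]
Put
$$
\mu(z):=\liminf_j\big(a_j(z)-|b_j(z)|\big)\le\dist(z,E).
$$
Let $\cC$ consist of the triples $(f,z,p)\in E^*\times E^{**}\times E$ with $\|z\|\le1/4$, $\|p\|<1/2$ and $\mu(z)>0$, which have the following property. There are a node $t$ and $\varphi_v\in\Delta_v$, $v\preceq t$, such that $f$ is given by \eqref{eq:f}, the point $x:=p-z$ satisfies \eqref{eq:x}, and
\begin{equation}\label{eq:active}
\varphi_v(x)=S_v(x)>\max\Big\{0,\ \limsup_j\varphi_{v,j}(x)\Big\},\quad\forall v\preceq t.
\end{equation}
For such a triple $f(x)=\vartheta_t^2$, so it is a contact by Lemma~\ref{lem:M}.

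We check the assumptions of Proposition~\ref{pro:game}. For (A), take $t=\varnothing$, $f=-u_2$, an interior point $p$ of $B$ with $f(p)>h_B(f)-\delta$, and $z=p+\lambda e$ with a small $\lambda>0$.

Let now $\cU$, $B$, $(f,z,p)$ and $\alpha$ be as in (B), with $t$, $\varphi_v$ and $x$ as above. Let $\delta,\Lambda$ be given by Lemma~\ref{lem:face}. By \eqref{eq:active} there are $\beta>0$ and $N_0$ such that, for all $v\preceq t$, the functional $\varphi_v$ is a convex combination of the $\varphi_{v,j}$ with $j<N_0$, and
\begin{equation}\label{eq:slack}
\varphi_{v,j}(x)\le S_v(x)-\beta,\quad\forall j\ge N_0.
\end{equation}
Let $\gamma\in(0,1/4)$ be small. The constants in $O(\gamma)$ below depend only on the norms of $d_1,d_2$ and on the bound for the sequences $(y_n^i)$.

\emph{Step 1: the next node and the set $\cV$.} The function $c\mapsto\liminf_j(b_j-ca_j)(z)$ is continuous. As $\mu(z)>0$, it is positive at $-1$ and negative at $1$. So there is $c\in\Q\cap[-1,1]$ such that the functionals $\chi_j:=b_j-ca_j$ satisfy
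$$
m:=\liminf_j\chi_j(z)\in(0,\gamma).
$$
Since $\chi_j(p)\to0$, we can choose $N\ge N_0$ such that the function
$$
\psi(\zeta):=\inf_{j\ge N}\chi_j(\zeta-p),\quad\zeta\in E^{**},
$$
has $\psi(z)\ge(1-\gamma)m$. This function is $1$-Lipschitz and weak$^*$ upper semicontinuous.

Let $t'$ be the successor of $t$ with last entry $(c,N,n)$, and put $\tau:=\tau_{t'}$ and $f_0:=f+2(\vartheta_{t'}-\vartheta_t)u_1$. As in Lemma~\ref{lem:M}, $\|f_0\|\ge1/2$. We take $n$ so large that
$$
|\vartheta_{t'}-\vartheta_t|\le\gamma,\qquad(\Lambda+1)\tau\le\gamma m/N,\qquad f_0(z)>h_B(f_0)-\delta.
$$
By (F1), for each $l\ge N$ there is $z_l\in B+\delta B_E$ which agrees with $z$ on $u_1$, $u_2$ and on $a_j,b_j$ for $j\le l$. Then $f_0(z_l)=f_0(z)$. Let $K:=\conv\{z_l:\ l\ge N\}$, and let $\cV$ be given by Lemma~\ref{lem:face} for $f_0$, $K$ and $\tau$.

\emph{Step 2: the point $z'$.} Fix $B'\in\cV$ and $\delta'>0$, and let $z'$ maximize $f_0+\tau\psi$ on $\wt{B'}$. At a weak$^*$ cluster point of $(z_l)$ the function $\psi$ equals $\psi(z)$. So Lemma~\ref{lem:face} gives $\psi(z')\ge(1-2\gamma)m$, and a point $k\in\wt K$ with $\|z'-k\|\le\gamma m/N$.

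Take a net in $K$ converging weak$^*$ to $k$, and pass to a subnet along which the coefficient of each $z_l$ converges. We obtain
$$
k=\sum_l\lambda_lz_l+\lambda k_\infty,\qquad\lambda_l,\lambda\ge0,\quad\sum_l\lambda_l+\lambda=1,
$$
where $k_\infty$ is in the weak$^*$ closed convex hull of every tail of $(z_l)$. Thus $H_j(k_\infty)=H_j(z)$ for all $j$. Since $\sum_l\lambda_lz_l-p\in E$,
$$
(1-3\gamma)m\le\psi(k)\le\liminf_j\chi_j(k-p)=\lambda m.
$$
So $\lambda\ge1-3\gamma$, and therefore
\begin{equation}\label{eq:zprime}
\sup_j|H_j(z'-z)|=O(\gamma),\qquad(1-2\gamma)m\le\psi(z')\le(1+\gamma)m.
\end{equation}
Moreover, $k$ agrees with $z$ on $u_1,u_2$ and on $a_j,b_j$ for $j<N$. Hence
\begin{equation}\label{eq:head}
|u_i(z'-z)|\le\gamma m/N\quad(i=1,2),\qquad|H_j(z'-z)|\le\gamma m/N\quad(j<N).
\end{equation}

\emph{Step 3: the functional $f'$.} Let $0<\sigma<\min\{\gamma m/N,\delta'/2\}$. By the minimax theorem,
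$$
f_0(z')+\tau\psi(z')=\inf_{\varphi\in\Delta_{t'}}\big(h_{B'}(f_0+\tau\varphi)-\tau\varphi(p)\big).
$$
Choose $\varphi\in\Delta_{t'}$ which attains this infimum up to $\tau\sigma^2$. Since $z'\in\wt{B'}$ and $\varphi(z'-p)\ge\psi(z')$, we get
\begin{equation}\label{eq:saddle}
\varphi(z'-p)\le\psi(z')+\sigma^2,\qquad h_{B'}(f_0+\tau\varphi)\le(f_0+\tau\varphi)(z')+\tau\sigma^2.
\end{equation}
Take $N'$ with $\varphi\in\conv\{\chi_j:\ N\le j\le N'\}$, and consider the convex function
$$
S(w):=\max_{N\le j\le N'}\chi_j(p-z'+w),\quad w\in E.
$$
We have $S(0)\le-\psi(z')$, and by \eqref{eq:saddle}
\begin{equation}\label{eq:S}
S(w)\ge\varphi(p-z'+w)\ge-\psi(z')+\varphi(w)-\sigma^2,\quad\forall w\in E.
\end{equation}
So (F5) provides $w\in E$ and $\varphi'\in\partial S(w)$ with $\|w\|\le\sigma$ and $\|\varphi'-\varphi\|\le\sigma$. The functional $\varphi'$ is a convex combination of those $\chi_j$ at which the maximum defining $S(w)$ is attained. In particular, $\varphi'\in\Delta_{t'}$. Using also \eqref{eq:zprime} and \eqref{eq:S}, we find
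\begin{equation}\label{eq:exact}
\varphi'(p-z'+w)=S(w)>-2m,\qquad\sup_{j\ge N}\chi_j(p-z'+w)<0.
\end{equation}
Put $\varphi_{t'}:=\varphi'$ and $f':=f_0+\tau\varphi'$. Then $f'$ has the form \eqref{eq:f} for the node $t'$, and $\|f'-f\|=O(\gamma)$. By \eqref{eq:saddle}, $f'(z')\ge h_{B'}(f')-2\sigma>h_{B'}(f')-\delta'$.

\emph{Step 4: the point $p'$.} We define
$$
p':=p+w+2m(y_{N'}^2-y_{N-1}^2)+w_1+w_2,\qquad x':=p'-z'.
$$
Here $w_1$ is the linear combination of the vectors $y_j^i-y_{j-1}^i$, with $j<N$ and $i=1,2$, for which
\begin{equation}\label{eq:same}
H_j(x')=H_j(x),\quad\forall j<N.
\end{equation}
The vector $w_2$ is the combination of $d_1,d_2$ for which $x'$ satisfies \eqref{eq:x} with $t'$ in place of $t$. These requirements are compatible, because $w_2$ changes none of the values $H_j(x')$, and hence does not change $G_{t'}(x')$.

By \eqref{eq:head} and $\|w\|\le\sigma$, the $2(N-1)$ coefficients of $w_1$ are at most $2\gamma m/N$ in modulus. So $\|w_1\|=O(\gamma)$. Together with \eqref{eq:zprime} and $m<\gamma$, this gives $\sup_j|H_j(x'-x)|=O(\gamma)$. If $\gamma$ is small compared with $\beta$, then \eqref{eq:slack} and \eqref{eq:same} show that $S_v(x')=S_v(x)$ and that \eqref{eq:active} holds at $x'$, for all $v\preceq t$.

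For $j\ge N$ we have
$$
\chi_j(x')=\chi_j(p-z'+w)+2m\,\mathbf 1_{\{j\le N'\}}.
$$
By \eqref{eq:exact}, $\varphi'(x')=S_{t'}(x')\in(0,2m)$ and $\chi_j(x')<0$ for $j>N'$. So \eqref{eq:active} holds at $x'$ for $v=t'$ too.

Finally, $G_{t'}(x')-G_t(x)=\tau S_{t'}(x')=O(\gamma)$ and $|\vartheta_{t'}-\vartheta_t|\le\gamma$. With \eqref{eq:head} this yields $\|w_2\|=O(\gamma)$. Hence $\|p'-p\|=O(\gamma)$, and $\mu(z')\ge\mu(z)-O(\gamma)$ by \eqref{eq:zprime}. Also $\|z'\|\le1/4$, as $B'\in\cB_0$. None of these estimates depends on $B'$ or $\delta'$. So, if $\gamma$ was chosen small enough, $(f',z',p')$ belongs to $\cC$ and has the properties required in (B).
\end{proof}

\section{Proof of the main result}\label{sec:mpr}

We now combine the three preceding sections.

\begin{proof}[\textbf{\emph{Proof of Theorem~\ref{thm:main}}}]
The implication (i)$\Rightarrow$(ii) holds because ${\cal N}_0$ is a Baire space. Propositions~\ref{pro:large} and~\ref{pro:two} give (ii)$\Rightarrow$(iii).

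Assume (iii). Minimizing sequences of \eqref{mp} are bounded, so it is enough to treat the countably many nonempty sets $M\cap nB_E$. Thus we may suppose that $M$ is bounded.

If $E$ is reflexive, let $G$ be a dense $G_\delta$ set of LUR balls, see (F2). Otherwise $E^{**}$ is separable, and we fix a countable norm dense set $D\subset E^{**}$. We apply Proposition~\ref{pro:sign} to both choices of $s$, to all rational $\eps\in(0,1)$, and to all $x_0,z_0\in D$ with $s(x_0)\le-2\eps$ and $s(z_0)\ge10\eps$, taking
$$
K_1:=\wt M\cap(x_0+\eps B_{E^{**}}).
$$
This gives countably many nowhere dense sets $\cal A$. Let $G$ be a dense $G_\delta$ set of LUR balls which misses all of them.

Let $B\in G$ be the ball of a norm $\nu$. For $p\in M$ the problem \eqref{mp} is clearly well-posed. Let $p\notin M$, and let $r>0$ be the infimum in \eqref{mp}. Separating $M$ from the interior of $p-rB$, we find $f\in E^*$ of norm one with
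\begin{equation}\label{eq:sep}
h_M(f)+rh_B(f)\le f(p).
\end{equation}
A weak$^*$ cluster point $x\in\wt M$ of a minimizing sequence satisfies $p=x+rz$ with $z\in\wt B$. By \eqref{eq:sep}, $f(x)=h_M(f)$ and $f(z)=h_B(f)$.

Suppose that $z\notin E$. Then $E$ is not reflexive, and for one of the choices of $s$ we have $s(z)>0$ and $s(x)=-rs(z)<0$. Taking a small $\eps$, and $x_0,z_0\in D$ within $\eps$ of $x,z$, we see that $B$ belongs to one of the sets $\cal A$. This is impossible, so $z\in\wt B\cap E=B$ and $x\in M$.

If $(x_k)$ is any minimizing sequence, then $\nu((p-x_k)/r)\to1$, and $f((p-x_k)/r)\ge h_B(f)$ by \eqref{eq:sep}. Hence $(p-x_k)/r\to z$ by (F3), that is, $x_k\to x$.
\end{proof}

\begin{proof}[\textbf{\emph{Proof of Corollary~\ref{cor:J}}}]
The space $J$ is separable and $\dim J^{**}/J=1$, see \cite{James50}. That $\Sz(J^*)\le\omega$ is also well known, and we recall the reason. Up to an equivalent norm, $J^{**}$ is the space of the real sequences $x=(x_n)_{n\ge0}$ with $x_0=0$ and
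$$
\|x\|^2:=\sup\Big\{\sum_i(x_{n_{i+1}}-x_{n_i})^2:\ 0\le n_1<\dots<n_k\Big\}<\infty,
$$
and on bounded sets its weak$^*$ topology is that of coordinatewise convergence. Let $(h_n)$ be weak$^*$ null. Splitting the indices at a point beyond which the quadratic variation of $x$ is small, we see that
$$
\liminf_n\|x+h_n\|^2\ge\|x\|^2+\liminf_n\|h_n\|^2.
$$
So each passage to the next $\theta$-derived set lowers the supremum of $\|\cdot\|^2$ by at least $\theta^2/4$, and after finitely many steps nothing is left of the unit ball.

By Theorem~\ref{thm:main} and Baire's theorem, for a generic norm the problem \eqref{mp} is well-posed for every $M_n$ and every $p\in J$. If $p_k\to p$, then the nearest points to $p_k$ in $M_n$ form a minimizing sequence for $p$. Hence they converge to the nearest point to $p$.
\end{proof}

\end{document}
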